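# Optimal Transfer Learning via Causal Bounds That Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded offline log can speed up a contextual bandit by bounding the mean reward of each action in each context. Existing guarantees under general function approximation take these causal bounds as given. With rich contexts, however, the bounds are regression functions shaped by a hidden confounder, and without a model for them no sample size guarantees an accurate estimate. We determine what the log is worth in this situation. The answer depends on the *excess profile*: the distribution, over non-optimal actions, of the causal upper bound minus the optimal value. For every profile in a fixed range, every horizon $T$ and every log size, we identify the minimax regret up to powers of $\log T$ and an additive $K\log N$. Here $K$ is the number of actions and $N$ is the size of the reward class. A single algorithm attains this rate without knowing the profile and without estimating the bounds. With known bounds, the learner pays for the context-action pairs whose bound reaches the optimal value. With an arbitrarily large log, it pays for the largest set of pairs whose bounds reach the optimal value on average. Already for two actions, the resulting regrets can be $\mathcal O(\log T)$ and $\Omega(\sqrt{T/\log T})$.

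## 1 Introduction

An agent that starts learning online often inherits records from another agent who had more information. A hospital, for example, holds records of treatments chosen by physicians who saw symptoms that were never written down. Such records do not identify the effect of a treatment, but under mild assumptions they bound it. Zhang and Bareinboim (2017) showed how to use these causal bounds in multi-armed bandits: an arm whose upper bound lies below the best mean needs almost no exploration.

Gong, You and Zhang (2023) carry this approach to contextual bandits with a general reward class $\mathcal F$. Given valid bounds for every action and context, they prune $\mathcal F$ to a class $\mathcal F^*$ and the actions to sets $\mathcal A^*(w)$. They state a regret bound of order $\sqrt{\mathbb E|\mathcal A^*(W)|\,T\log|\mathcal F^*|}$. Their aim is to characterize when causal information accelerates online learning, and two obstacles to that aim remain.

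First, the learner holds a finite log rather than the bounds. Gong et al. handle estimation error for multi-armed bandits, where each bound is one number. In the contextual case the bound is a function of the context that depends on the source agent's behavior and on the hidden confounder. Realizability of the causal rewards places no regularity on it, and distribution-free confidence intervals for such a function do not shrink (Barber, 2020).

Second, pruning in advance misses the main benefit found in the multi-armed case. That benefit comes from comparing upper bounds with the unknown optimal value. With rich contexts this value changes in every round, and no context is seen twice.

This paper removes both obstacles and proves matching lower bounds.

### 1.1 Our Contributions

Let $h(a,w)$ be the causal upper bound, $a^*(w)$ the optimal action and $v(w)$ its mean reward. Define
$$
\kappa(\lambda)=\mathbb E\sum_{a\ne a^*(W)}\bigl(1+\lambda\,(h(a,W)-v(W))\bigr)_+ .
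$$

**Minimax regret of transfer from a confounded log.** Suppose the log contains about $\bar n$ observations per action. We show that the minimax regret is
$$
\inf_{\lambda\ge0}\left\{\sqrt{\kappa(\lambda)\,T\log N}+\lambda\log N\left(\frac T{\bar n}+\sqrt{\frac{KT}{\bar n}}\right)\right\},\tag{1}
$$
up to powers of $\log T$ and an additive $K\log N$ (Theorem 3). The bounds match separately for each distribution of $h-v$ supported on $[-1/8,1/8]$.

**Transfer without estimating the bounds.** The upper bound (Theorem 2) uses no smoothness, no model of $h$ and no model of the source policy. The algorithm builds surrogate bounds that may be far from $h$. They have just the two properties that exploration needs: they rarely understate the optimal action, and they rule out many other actions.

**Truncation under general function approximation.** Call a non-optimal action a *rival* if $h(a,w)\ge v(w)$. For known bounds we obtain regret $\widetilde{\mathcal O}(\sqrt{R\log N}+\log N)$, where $R$ is the total number of rivals encountered (Theorem 1). The learner knows neither $R$ nor which actions are rivals. The bound does not depend on $K$.

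**The price of not knowing the bounds.** As $\bar n\to\infty$, the rate (1) need not approach the rate for known bounds. The expected number of rivals is replaced by a buffered count, which can be larger by an arbitrary factor.

### 1.2 Related Works

**Bandits with causal bounds.** Truncating an optimistic index at a causal bound is due to Zhang and Bareinboim (2017). Sharma et al. (2020) and Huang and Wu (2023) study linear versions. Zhang and Bareinboim (2021) treat policies as arms, which gives polynomial dependence on their number. Gong et al. (2023) is the closest work. The contextual guarantees in these papers assume that valid bounds are available.

**Bandits with biased offline data.** Cheung and Lyu (2024) give tight finite-sample results for multi-armed bandits with a known bound on the bias. Tennenholtz et al. (2021) extract linear constraints from partially observed logs. Zhang et al. (2019) combine biased supervised data with bandit feedback for general policy classes. Their method uses uniform exploration and a similarity condition on policy costs. To our knowledge, no earlier result characterizes the value of a confounded log whose regression function is unrestricted.

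**Inverse gap weighting.** Our online rule modifies inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Foster et al. (2021) adapt this method to reward gaps through disagreement coefficients, and Qin and Zhang (2026) adapt it to the per-context structure of the class. Our lower bound uses the product construction of Agarwal et al. (2012) and a rare-context construction in the spirit of Foster et al. (2021).

**Forecasting without a model.** The surrogates are computed by defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025). The idea that passing suitable tests can replace accuracy underlies multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Our contribution here is a family of tests that yields optimal exploration. The buffered count is a rescaled buffered probability of exceedance (Rockafellar and Royset, 2010; Mafusalov and Uryasev, 2018).

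### 1.3 Organization

Section 2 defines the model and the excess profile. Section 3 treats known bounds, and Section 4 treats finite logs. Section 5 gives the minimax rate and its consequences. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Contextual Bandits with a Confounded Log

There are $K\ge2$ actions and $T\ge3$ rounds. In round $t$ the learner observes a context $w_t$, draws an action $a_t$ from a distribution $p_t$, and receives $y_t\in[0,1]$ with conditional mean $f^*(a_t,w_t)$, where
$$
f^*(a,w)=\mathbb E[Y\mid \mathrm{do}(A=a),W=w].
$$
Unless stated otherwise, the contexts are i.i.d. from an unknown law.

**Assumption 1 (Realizability).** The function $f^*$ belongs to a known class $\mathcal F$ of at most $N$ functions with values in $[0,1]$.

**Notation.** For $f\in\mathcal F$, let $v_f(w)=\max_a f(a,w)$ and let $\pi_f(w)$ be the first maximizer. Write $v=v_{f^*}$, $a^*=\pi_{f^*}$ and $L=\log(NT)$. The letter $C$ denotes a universal constant. The regret is
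$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Bigl(v(w_t)-\sum_a p_t(a)f^*(a,w_t)\Bigr).
$$

Before round 1, the learner receives an independent log of $n$ i.i.d. records. A record consists of a context $W$ with the same law as $w_t$, a set $S$ of actions, and a score $Z(a)\in[0,1]$ for each $a\in S$.

**Assumption 2 (Optimistic scores).** The causal bound $h(a,w)=\mathbb E[Z(a)\mid W=w,\ a\in S]$ satisfies $h\ge f^*$. The coverage $q(a,w)=\mathbb P(a\in S\mid W=w)$ lies in $[q_0,\Lambda q_0]$, where $q_0>0$ is known.

The functions $h$ and $q$ are unknown and otherwise arbitrary. We write $\bar n=nq_0$.

**Example 1.** Suppose a source agent sees $W$ and a hidden confounder $U$, and logs $(W,A,Y)$. Each of the following gives optimistic scores.

(a) *Natural bounds* (Manski, 1990). Let $S$ contain all actions. Set $Z(a)=Y$ if $A=a$, and $Z(a)=1$ otherwise. Then $q_0=\Lambda=1$, whatever the source policy.

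(b) *Positive selection.* If the source agent chooses actions when they are favorable, in the sense that $\mathbb E[Y\mid A=a,W=w]\ge f^*(a,w)$, take $S=\{A\}$ and $Z=Y$.

(c) *Bounded bias.* Take $S=\{A\}$, and add a known bound on the confounding bias to $Y$.

(d) *Sensitivity models.* Suppose the interventional law of $Y$ has likelihood ratio in $[1/\Gamma,\Gamma]$ with respect to the observational law. For any threshold $y_0\in[0,1]$, take $S=\{A\}$ and $Z=y_0+\Gamma(Y-y_0)_+-\Gamma^{-1}(y_0-Y)_+$ (Dorn et al., 2025).

In (c) and (d), scores and rewards are divided by a common constant so that they lie in $[0,1]$. Ji et al. (2023) derive further scores by duality.

### 2.2 Excess Profiles

**Definition 1.** The *excess* of a pair $(a,w)$ is $h(a,w)-v(w)$. The *excess profile* of an instance is the measure
$$
\mu(B)=\mathbb E\,\#\{a\ne a^*(W):h(a,W)-v(W)\in B\},
$$
which has total mass $K-1$. We set
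$$
r_\mu=\mu[0,\infty),\qquad \kappa_\mu(\lambda)=\int(1+\lambda x)_+\,\mu(dx),\qquad \kappa^*_\mu=\inf_{\lambda\ge0}\kappa_\mu(\lambda).
$$

Thus $r_\mu$ is the expected number of rivals. We call $\kappa^*_\mu$ the *buffered count*. Let $x_\mu$ be the right-continuous nonincreasing function on $[0,K-1)$ that carries Lebesgue measure to $\mu$. The following is the standard dual formula for buffered probabilities.

**Proposition 1.** The buffered count $\kappa_\mu^*$ is the largest $k\in[0,K-1]$ with $\int_0^k x_\mu(s)\,ds\ge0$.

So $r_\mu$ is the largest mass of pairs that each have nonnegative excess, while $\kappa^*_\mu$ is the largest mass whose average excess is nonnegative.

## 3 Transfer Learning via Known Causal Bounds

### 3.1 Truncated Inverse Gap Weighting

Algorithm 1 sorts the actions by their upper bounds and admits them one at a time. It stops when the next bound is at most an optimistic estimate of the best admitted reward. It then applies inverse gap weighting to the admitted actions. The tolerance $\varepsilon$ is zero in this section; Section 4 uses it to protect against bounds that are slightly too low.

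**Algorithm 1 (Truncated inverse gap weighting).**

*Input:* $T$, $\mathcal F$, a tolerance $\varepsilon\ge0$, and in each round a vector $\widetilde h_t\in[0,1]^K$.

Start with $\gamma=1$, a counter at zero, and weights $\alpha(f)=1$ for $f\in\mathcal F$. In round $t$:

1. Observe $w_t$. Let $\widehat f_t(a)$ be the $\alpha$-weighted average of $f(a,w_t)$ over $f\in\mathcal F$.
2. Relabel the actions so that $\widetilde h_t(1)\ge\dots\ge\widetilde h_t(K)$. Set
$$
\gamma_t=\gamma,\qquad \eta_t=\frac{\varepsilon T}{\gamma L},\qquad b_t(a)=\min\{1,\widetilde h_t(a)+\eta_t\},\qquad M_j=\max_{a\le j}\widehat f_t(a).
$$
3. Let $m$ be the smallest $j<K$ with $b_t(j+1)\le M_j+j/\gamma$. If there is none, let $m=K$.
4. Choose $\widehat a\le m$ with $\widehat f_t(\widehat a)=M_m$. For every other $a\le m$, set
$$
p_t(a)=\frac1{m+\gamma(M_m-\widehat f_t(a))},
$$
and give the remaining probability to $\widehat a$. Play $a_t\sim p_t$.
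5. Multiply each $\alpha(f)$ by $1+\frac14\bigl(\widehat f_t(a_t)-f(a_t,w_t)\bigr)\bigl(\widehat f_t(a_t)-y_t\bigr)$.
6. Add a charge $c_t$ to the counter, where $c_t=m$ if $m\ge2$, and $c_t=\gamma^2(b_t(2)-\widehat f_t(1))_+^2$ if $m=1$. If the counter exceeds $65\gamma^2L$, double $\gamma$ and reset the counter.

### 3.2 Regret Analysis

Write $a_t^*=a^*(w_t)$ and $v_t=v(w_t)$. Define the estimation error, the violation of the bound, and the rival count by
$$
e_t=\sum_a p_t(a)\bigl(\widehat f_t(a)-f^*(a,w_t)\bigr)^2,\qquad \xi_t=(v_t-b_t(a_t^*))_+,
$$
$$
r_t=\#\bigl\{a\ne a^*_t:b_t(a)\ge\min\{v_t,b_t(a_t^*)\}\bigr\}.
$$
Let $\chi_t=1$ if $a_t^*$ is not ranked first in step 2, and $\chi_t=0$ otherwise.

**Lemma 1.** In every round, $c_t\le\gamma_t$ and
$$
c_t\le 2r_t+8\gamma_t^2e_t,\tag{2}
$$
$$
v_t-\sum_a p_t(a)f^*(a,w_t)\le\xi_t+\frac{2c_t}{\gamma_t}+\frac{\gamma_te_t}2+\chi_t\Bigl(\frac{\sqrt{c_t}}{\gamma_t}+\sqrt{e_t}\Bigr).\tag{3}
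$$

Inequality (2) is what replaces knowledge of $v_t$. The algorithm may admit many actions that are not rivals, but only in rounds with a proportionally large estimation error. The total estimation error is $\mathcal O(L)$.

**Theorem 1.** Let Assumption 1 hold, and let $h\ge f^*$ be known. Run Algorithm 1 with $\widetilde h_t=h(\cdot,w_t)$ and $\varepsilon=0$. For any sequence of contexts, with probability at least $1-1/T$,
$$
\mathrm{Reg}(T)\le C\bigl(\sqrt{R\,L\log T}+L\bigr),\qquad R=\sum_{t=1}^T\#\{a\ne a^*(w_t):h(a,w_t)\ge v(w_t)\}.
$$

**Remark 1 (Comparison with the literature).** Algorithm 1 can be run on the pruned class and action sets of Gong et al. (2023). Then $R\le\sum_t(|\mathcal A^*(w_t)|-1)$, which recovers their rate up to logarithms. The improvement can be large. The natural lower bounds are at most $\mathbb E[Y\mid W=w]$, and the natural upper bounds are at least this value. Comparing these intervals therefore never removes an action. Yet there may be no rivals, in which case Theorem 1 gives regret $\mathcal O(L)$.

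## 4 Transfer Learning from a Confounded Log

### 4.1 Surrogate Causal Bounds

By Lemma 1, the vector $\widetilde h_t$ need not be close to $h$. It only has to keep $\xi_t$ and $r_t$ small. Both requirements refer to the unknown $f^*$, so we test them for every $f\in\mathcal F$.

Let $\mathcal G=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Let $\phi(s)=\min\{1,(4s+2)_+\}$, which equals 0 for $s\le-\frac12$ and 1 for $s\ge-\frac14$. For $f\in\mathcal F$ and $\lambda\in\mathcal G$, define the tests
$$
\varphi_f(a,w,u)=-\tfrac14\,(v_f(w)-u)_+\,\mathbb I\{a=\pi_f(w)\},
$$
$$
\varphi_{f,\lambda}(a,w,u)=\frac{\phi\bigl(\lambda(u-v_f(w))\bigr)}{8K\lambda}\,\mathbb I\{a\ne\pi_f(w)\}.
$$
Here $u$ is a proposed bound. The first test bets that $u$ is too low on the action that $f$ prefers. The second bets that $u$ is too high on the other actions that it fails to rule out. Every test is continuous and nondecreasing in $u$.

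**Algorithm 2 (Surrogate causal bounds).**

Give every test $\varphi$ the weight $\omega_1(\varphi)=1$. For $i=1,\dots,n$:

1. Define $h_i(a,w)$ as the smallest $u\in[0,1]$ with $\sum_\varphi\omega_i(\varphi)\varphi(a,w,u)\ge0$, or as 1 if there is none.
2. Read record $i$. Set $\omega_{i+1}(\varphi)=\omega_i(\varphi)(1+X_i(\varphi))$, where
$$
X_i(\varphi)=\sum_{a\in S_i}\varphi\bigl(a,W_i,h_i(a,W_i)\bigr)\bigl(h_i(a,W_i)-Z_i(a)\bigr).
$$

*Output:* the functions $h_1,\dots,h_n$.

From now on, let
$$
H=|\mathcal G|+1,\qquad \varepsilon=\frac{\log(NTH^2)}{\bar n}.\tag{4}
$$
For a fresh context $W$ and an independent uniform index $I\in\{1,\dots,n\}$, put
$$
D=\bigl(v(W)-h_I(a^*(W),W)\bigr)_+,\qquad \Phi_\lambda=\#\Bigl\{a\ne a^*(W):h_I(a,W)\ge v(W)-\frac1{4\lambda}\Bigr\}.
$$

**Proposition 2.** Under Assumptions 1 and 2, with probability at least $1-1/T$ over the log,
$$
\mathbb E_{I,W}[D^2]\le8\varepsilon\qquad\text{and}\qquad \mathbb E_{I,W}[\Phi_\lambda]\le4\Lambda\kappa_\mu(\lambda)+32K\lambda^2\varepsilon\quad\text{for all }\lambda\in\mathcal G.
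$$

### 4.2 Regret Analysis

**Theorem 2.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\varepsilon$ from (4) and $\widetilde h_t=h_{I_t}(\cdot,w_t)$, where the $I_t$ are independent uniform indices. Then
$$
\mathbb E[\mathrm{Reg}(T)]\le C\inf_{\lambda\ge0}\Bigl\{\sqrt{\bigl(\Lambda\kappa_\mu(\lambda)+K\lambda^2\varepsilon\bigr)\,TL\log T}+\lambda\varepsilon T\Bigr\}+CL .
$$

The algorithm does not know $\mu$, $\Lambda$ or the best $\lambda$. When $\Lambda$ is a constant, the choice $\lambda=0$ gives the usual rate $\widetilde{\mathcal O}(\sqrt{KT\log N})$ for learning without a log.

**Remark 2 (Using a model for the bounds).** Suppose the learner also has a class $\mathcal H$ of at most $N$ guesses for $h$. Add the tests $(u-h'(a,w))/(4K)$ for $h'\in\mathcal H$, and increase $H$ by one. Theorem 2 remains true. If $h\in\mathcal H$, it also holds with $\mu[-1/\lambda,\infty)$ in place of $\Lambda\kappa_\mu(\lambda)$; see Appendix B.3. A correct model thus restores the rival count as $n\to\infty$, and an incorrect model costs only a constant factor.

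## 5 Minimax Regret of Transfer Learning

Fix $K,T,N,n$ and $q_0$, and let the context space be $[0,1]$. Let $\mu$ be a measure of mass $K-1$. Define $\mathfrak M(\mathcal F,\mu)$ as the set of instances that satisfy Assumptions 1 and 2 with $\Lambda=1$, and whose profile $\mu'$ satisfies $\mu'[x,\infty)\le\mu[x,\infty)$ for all $x$. These are the instances whose causal bounds are at least as informative as $\mu$. Let
$$
\mathfrak R_n(\mu)=\sup_{|\mathcal F|\le N}\ \inf_{\text{algorithms}}\ \sup_{\mathfrak M(\mathcal F,\mu)}\mathbb E[\mathrm{Reg}(T)].
$$
Let $\mathfrak R_{\rm known}(\mu)$ be the same quantity when the learner is also given $h$. Write $\rho_n(\mu)$ for the rate (1) with $\kappa=\kappa_\mu$.

**Theorem 3.** Let $N\ge T$, and let $\mu$ be any measure of mass $K-1$ on $[-1/8,1/8]$. Then
$$
\frac{\rho_n(\mu)}{C\log T}-K\log N\ \le\ \mathfrak R_n(\mu)\ \le\ C\bigl(\sqrt{\log T}\,\rho_n(\mu)+\log N\bigr).\tag{5}
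$$
The lower bound holds for every $n$, and the upper bound for $n\le2^N$. Both inequalities hold for $\mathfrak R_{\rm known}(\mu)$ with $\sqrt{r_\mu T\log N}$ in place of $\rho_n(\mu)$.

When $q_0=1/K$, the lower bound holds already for ordinary logs $(W,A,Y)$ from a causal model with a hidden confounder and positive selection.

The restriction on the support only keeps the Bernoulli means in the lower bound away from 0 and 1. For $n>2^N$, Theorem 2 still applies, with a $\log\log n$ term in $\varepsilon$. As $n\to\infty$, the rate $\rho_n(\mu)$ decreases to $\sqrt{\kappa_\mu^*T\log N}$.

Each term of (1) has its own cause. Think of $1/\lambda$ as the margin by which the learner tries to rule out an action.

- Bounds above and below $v$ can be interleaved on a scale finer than the log resolves. The learner then sees only their average, which gives the term with $\kappa_\mu$.
- The log can miss a rare set of contexts on which another action is better by about $1/\lambda$. This gives the term $\lambda T\log N/\bar n$.
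- The log can leave all $K$ actions unresolved on contexts of total mass about $\lambda^2\log N/\bar n$. Exploring there gives the last term.

**Example 2 (A small log can match known bounds).** Let $\mu$ put mass $r\ge1$ at $1/8$ and the rest at $-1/8$. Then $\kappa_\mu(8)=2r$. Once $\bar n\ge\sqrt{T\log N}+K\log N$, the regret is $\widetilde{\mathcal O}(\sqrt{rT\log N})$, as if $h$ were known. This holds however irregular $h$ is.

**Example 3 (No log can match known bounds).** Let $K=2$ and $N=T$. Let $\mu$ put mass $1/T$ at $1/8$ and the rest at $-1/(8T)$. Then $r_\mu=1/T$. The mean excess is positive, so $\kappa_\mu^*=1$. Hence, for large $T$,
$$
\mathfrak R_{\rm known}(\mu)=\mathcal O(\log T),\qquad \inf_n\mathfrak R_n(\mu)=\Omega\bigl(\sqrt{T/\log T}\bigr).
$$
For multi-armed bandits, Gong et al. (2023) find that the guarantee with noisy bounds approaches the guarantee with exact bounds as the data grow. This example shows that the same cannot hold uniformly with rich contexts.

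## 6 Conclusions

A confounded log can be used near-optimally without estimating the causal bounds it defines. Its worth is given by (1), which depends on the instance only through the excess profile. The gap between the rival count and the buffered count measures what the learner loses by not knowing the bounds.

Several questions remain. The two sides of (5) differ by a factor $\log^{3/2}T$ and an additive $K\log N$. Algorithm 2 enumerates $\mathcal F$, and an oracle-efficient version would be useful. Finally, the lower bound is a worst case over reward classes and logs with a given profile. A particular class, or tight lower causal bounds, may allow further savings.

## References

Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal, A., Dudík, M., Kale, S., Langford, J. and Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.

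Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Cheung, W. C. and Lyu, L. (2024). Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA* 120.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster, D., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Gong, X., You, W. and Zhang, J. (2023). Efficient transfer learning via causal bounds. arXiv:2308.03572.

Gopalan, P., Hu, L., Kim, M., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

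Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Huang, W. and Wu, X. (2023). Robustly improving bandit algorithms with confounded and selection biased offline data: A causal approach. arXiv:2312.12731.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization* 28.

Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Perdomo, J. C. and Recht, B. (2025). In defense of defensive forecasting. arXiv:2506.11848.

Qin, H. and Zhang, C. (2026). Taming the monster every context. arXiv:2602.09456.

Rockafellar, R. T. and Royset, J. (2010). On buffered failure probability in design and optimization of structures. *Reliability Engineering & System Safety* 95.

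Sharma, N., Basu, S., Shanmugam, K. and Shakkottai, S. (2020). Bandits with mean bounds. arXiv:2002.08405.

Tennenholtz, G., Shalit, U., Mannor, S. and Efroni, Y. (2021). Bandits with partially observable confounded data. *UAI*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Zhang, C., Agarwal, A., Daumé III, H., Langford, J. and Negahban, S. (2019). Warm-starting contextual bandits: Robustly combining supervised and bandit feedback. *ICML*.

Zhang, J. and Bareinboim, E. (2017). Transfer learning in multi-armed bandits: A causal approach. *IJCAI*.

Zhang, J. and Bareinboim, E. (2021). Bounding causal effects on continuous outcome. *AAAI*.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

Let $k^*$ be the largest $k$ with $\int_0^kx_\mu\ge0$. For every $\lambda\ge0$ we have $\kappa_\mu(\lambda)\ge\int_0^{k^*}(1+\lambda x_\mu)\ge k^*$. If $k^*=K-1$, equality holds at $\lambda=0$.

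Whenever $x_\mu(k)=-\Delta<0$, monotonicity of $x_\mu$ gives
$$
\kappa_\mu(1/\Delta)=k+\frac1\Delta\int_0^kx_\mu(s)\,ds.\tag{6}
$$
For $k^*<k<K-1$, the integral $\int_0^kx_\mu$ is negative, so $x_\mu(k)<0$ and (6) gives $\kappa^*_\mu<k$. Let $k$ decrease to $k^*$. ∎

### A.2 Proof of Lemma 1

Drop the index $t$, and write $f(a)=f^*(a,w_t)$. Since $b\le1$, the inequality in step 3 holds at $j=\gamma$ if $\gamma<K$. So $m\le\gamma$. If $m=1$, that inequality gives $c\le1$. In both cases $c\le\gamma$.

**Case $m=1$.** The algorithm plays action 1, so $\sqrt e=|\widehat f(1)-f(1)|$. If $r\ge1$, then (2) follows from $c\le1$. If $r=0$, then $a^*=1$ and $b(2)<v=f(1)$, so $c\le\gamma^2e$.

For (3), the regret is zero if $\chi=0$. If $\chi=1$, then $v\le b(2)+\xi$, and therefore $v-f(1)\le\xi+\sqrt c/\gamma+\sqrt e$.

**Case $m\ge2$.** Since $p(\widehat a)\ge1/m$, every $a\le m$ satisfies
$$
p(a)\ge\frac1{m+\gamma(M_m-\widehat f(a))}.\tag{7}
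$$

We first prove (3). Let $\ell=M_m+m/\gamma$. If $a^*>m$, the stopping rule gives $v\le b(a^*)+\xi\le\ell+\xi$. If $a^*\le m$, the AM–GM inequality and (7) give
$$
v\le\widehat f(a^*)+\frac1{\gamma p(a^*)}+\frac\gamma4p(a^*)\bigl(v-\widehat f(a^*)\bigr)^2\le\ell+\frac{\gamma e}4.
$$
On the other hand,
$$
\sum_ap(a)\bigl(M_m-\widehat f(a)\bigr)\le\frac{m-1}\gamma,\qquad \sum_ap(a)\bigl(\widehat f(a)-f(a)\bigr)\le\sqrt e\le\frac1\gamma+\frac{\gamma e}4 .
$$
Hence $\sum_ap(a)f(a)\ge\ell-2m/\gamma-\gamma e/4$, which proves (3).

We now prove (2). If $m\le r+1$, then $r\ge1$ and $m\le2r$. Suppose instead that $m\ge r+2$. The $r+1$ actions with $b(a)\ge\min\{v,b(a^*)\}$ come first in the order, and they include $a^*$. So $a^*\le m-1$ and $b(m)<v$. The algorithm did not stop at $m-1$, so
$$
u:=v-\widehat f(a^*)>b(m)-M_{m-1}>\frac{m-1}\gamma\ge\frac m{2\gamma}.
$$
If $M_m\ge v+u$, the prediction at $\widehat a$ errs by at least $u$. Then $e\ge u^2/m\ge m/(4\gamma^2)$. Otherwise $M_m-\widehat f(a^*)<2u$, and (7) gives $p(a^*)\ge1/(4\gamma u)$. Then $e\ge u/(4\gamma)\ge m/(8\gamma^2)$. In both cases $m\le8\gamma^2e$. ∎

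### A.3 Proof of Theorem 1

The following standard supermartingale argument serves both algorithms.

**Lemma 2.** Let $X_1,\dots,X_n$ be adapted, with $|X_i|\le1/2$ and $\prod_i(1+X_i)\le P$ for a constant $P$. With probability at least $1-\delta$,
$$
\sum_i\mathbb E_{i-1}[X_i-2X_i^2]\le\log(P/\delta).
$$

*Proof.* Let $\nu_i=\mathbb E_{i-1}[X_i-2X_i^2]$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Thus $\mathbb E_{i-1}[(1+X_i)^{-1}]\le e^{-\nu_i}$, and the partial products of $e^{\nu_i}/(1+X_i)$ form a nonnegative supermartingale starting at 1. Apply Markov's inequality. ∎

**Lemma 3.** For any inputs $\widetilde h_t$ and $\varepsilon$, Algorithm 1 satisfies $\gamma_TL\le\max\{L,T\}$. Moreover, on an event $\mathcal E$ of probability at least $1-1/T$,
$$
\mathrm{Reg}(T)\le\sum_t\xi_t+272\,\gamma_TL+C\sqrt{L\log T\sum_t\chi_t},\tag{8}
$$
$$
\gamma_T=1\qquad\text{or}\qquad\gamma_T^2L\le8\sum_{t:\,\gamma_t=\gamma_T/2}r_t.\tag{9}
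$$

*Proof.* Since $\widehat f_t$ is the weighted average of the class, step 5 preserves the sum of the weights. The weight of $f^*$ therefore never exceeds $N$. Write its update factor as $1+X_t$. Given everything before the draw of $a_t$, we have $\mathbb E[X_t]=e_t/4$ and $2\mathbb E[X_t^2]\le e_t/8$. By Lemma 2, the event $\mathcal E=\{\sum_te_t\le8L\}$ has probability at least $1-1/T$.

A *phase* is the set of rounds that share a value of $\gamma$. If a phase ends with a doubling, its charges exceed $65\gamma^2L$ and are at most $T\gamma$. This gives $\gamma_TL\le\max\{L,T\}$, so there are at most $1+\log_2T$ phases. On $\mathcal E$, inequality (2) bounds the same charges by $2\sum r_t+64\gamma^2L$, where the sum is over the phase. Applying this to the phase with $\gamma=\gamma_T/2$ gives (9).

The charges in any phase total at most $65\gamma^2L+\gamma\le66\gamma^2L$. On $\mathcal E$, the two middle terms of (3) thus contribute at most $136\gamma L$ per phase, and at most $272\gamma_TL$ overall. By Cauchy–Schwarz, the last term contributes at most
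$$
\Bigl(\sum_t\chi_t\Bigr)^{1/2}\Bigl(\sqrt{66L(1+\log_2T)}+\sqrt{8L}\Bigr).
$$
This proves (8). ∎

In the setting of Theorem 1 we have $\xi_t=0$, $\chi_t\le r_t$ and $\sum_tr_t=R$. By (9), $\gamma_TL\le L+\sqrt{8RL}$ on $\mathcal E$. Substituting into (8) proves the theorem. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

**Step 1: No test gains much weight.** Fix $i,a,w$, and let $G(u)=\sum_\varphi\omega_i(\varphi)\varphi(a,w,u)$. By continuity, the point $u=h_i(a,w)$ satisfies one of three conditions: $G(u)=0$; or $u=0$ and $G(u)\ge0$; or $u=1$ and $G(u)<0$. In each case $G(u)(u-z)\le0$ for all $z\in[0,1]$.

Summing over $a\in S_i$ gives $\sum_\varphi\omega_i(\varphi)X_i(\varphi)\le0$. Also $|X_i(\varphi)|\le1/4$. So the weights stay positive, and their sum never exceeds $NH$.

Apply Lemma 2 with $\delta=1/(TH)$ to each of the $H$ tests belonging to $f^*$. With probability at least $1-1/T$, all of them satisfy
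$$
\frac1n\sum_{i=1}^n\mathbb E_{i-1}\bigl[X_i(\varphi)-2X_i(\varphi)^2\bigr]\le q_0\varepsilon.\tag{10}
$$

Now condition on the first $i-1$ records and on $W_i=w$. Suppress $w$ from the notation, and write $\varphi_a=\varphi(a,w,h_i(a,w))$ and $\|\varphi\|=\sum_a|\varphi_a|$. Since $X_i^2\le\|\varphi\|\sum_{a\in S_i}|\varphi_a|$, the conditional mean of $X_i-2X_i^2$ is at least
$$
\sum_aq(a)\Bigl[\varphi_a\bigl(h_i(a)-h(a)\bigr)-2\|\varphi\|\,|\varphi_a|\Bigr].\tag{11}
$$
The function $h_i$ depends only on the earlier records. Averaging over $W_i$ and $i$ is therefore the expectation $\mathbb E_{I,W}$ in the proposition.

**Step 2: The optimal action.** Take $\varphi=\varphi_{f^*}$, and let $D=(v-h_i(a^*))_+$. If $D>0$, then $h(a^*)-h_i(a^*)\ge D$. So (11) is at least
$$
q(a^*)\,\frac D4\Bigl(D-\frac D2\Bigr)\ge\frac{q_0D^2}8 .
$$
By (10), $\mathbb E_{I,W}[D^2]\le8\varepsilon$.

**Step 3: The other actions.** Take $\varphi=\varphi_{f^*,\lambda}$, so that $\|\varphi\|\le1/(8\lambda)$. Write $x_a=h(a)-v$. If $\varphi_a>0$, then $h_i(a)>v-1/(2\lambda)$, and hence
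$$
h_i(a)-h(a)-2\|\varphi\|\ge-x_a-\frac3{4\lambda}\ge\frac1\lambda\Bigl(\frac14-(1+\lambda x_a)_+\Bigr).
$$
We have $0\le\varphi_a\le1/(8K\lambda)$, with equality on the right for every action counted by $\Phi_\lambda$. So (11) is at least
$$
\frac{q_0}{8K\lambda^2}\Bigl(\frac{\Phi_\lambda}4-\Lambda\sum_{a\ne a^*}(1+\lambda x_a)_+\Bigr).
$$
Averaging and applying (10) gives the second claim. ∎

### B.2 Proof of Theorem 2

The event on which Proposition 2 fails contributes at most 1 to the expected regret. Condition on a log for which it holds.

First let $\lambda\in\mathcal G$. Let $D_t$ and $\Phi_t$ be the values of $D$ and $\Phi_\lambda$ at $(I_t,w_t)$, and put
$$
\bar r_t=\Phi_t+K\,\mathbb I\{D_t>1/(4\lambda)\}.
$$
By Proposition 2 and Markov's inequality,
$$
\mathbb E[\bar r_t]\le\bar r:=4\Lambda\kappa_\mu(\lambda)+160K\lambda^2\varepsilon .
$$

**Step 1: The counts.** We claim that $\chi_t\le\bar r_t$ always, and that $r_t\le\bar r_t$ whenever $\eta_t\le1/(4\lambda)$. Both claims are immediate if $D_t>1/(4\lambda)$, so suppose otherwise.

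If $\chi_t=1$, the first-ranked action has $\widetilde h_t(a)\ge\widetilde h_t(a_t^*)\ge v_t-D_t$, so $\Phi_t$ counts it. An action counted by $r_t$ satisfies
$$
\widetilde h_t(a)+\eta_t\ge\min\{v_t,\widetilde h_t(a^*_t)+\eta_t\}.
$$
Hence $\widetilde h_t(a)\ge v_t-\max\{\eta_t,D_t\}$, and $\Phi_t$ counts it when $\eta_t\le1/(4\lambda)$.

**Step 2: The learning rate.** Suppose $\gamma_T>1$, and consider the phase with $\gamma=\gamma_T/2$. If $\eta_t>1/(4\lambda)$ in this phase, then $\gamma_TL<8\lambda\varepsilon T$. Otherwise Step 1 applies to the sum in (9). So on $\mathcal E$,
$$
\gamma_TL\le L+8\lambda\varepsilon T+\sqrt{8L\sum_t\bar r_t}.
$$
Outside $\mathcal E$ we use $\gamma_TL\le L+T$. Jensen's inequality then gives
$$
\mathbb E[\gamma_TL]\le L+1+8\lambda\varepsilon T+\sqrt{8LT\bar r}.\tag{12}
$$

**Step 3: The violations.** We have $\xi_t=(D_t-\eta_t)_+\le D_t^2/(4\eta_t)$. The value $\gamma_t$ is fixed before $(I_t,w_t)$ is drawn. Therefore
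$$
\mathbb E[\xi_t]\le\mathbb E\Bigl[\frac{8\varepsilon}{4\eta_t}\Bigr]=\frac{2\,\mathbb E[\gamma_tL]}T,
$$
and $\sum_t\mathbb E[\xi_t]\le2\,\mathbb E[\gamma_TL]$.

Combining this with (8), (12) and $\sum_t\mathbb E[\chi_t]\le T\bar r$ proves the bound for $\lambda\in\mathcal G$.

**Step 4: Other values of $\lambda$.** If $1/2<\lambda\le n$, choose $\lambda'\in\mathcal G\cap[\lambda,2\lambda]$. Since $(1+\lambda'x)_+\le2(1+\lambda x)_+$, the bound at $\lambda'$ implies the bound at $\lambda$.

If $\lambda\le1/2$, then $\kappa_\mu(\lambda)\ge(K-1)/2$. If $\lambda>n$, then $K\lambda^2\varepsilon\ge K$. In these two cases, repeat Steps 2 and 3 with $\bar r_t=K-1$, which bounds $r_t$ and $\chi_t$ in every phase. This gives regret at most $C(\sqrt{KTL\log T}+L)$, as required. ∎

### B.3 Proof of Remark 2

The new tests are continuous and have $|X_i|\le1/4$, so the proofs above still apply. Suppose $h\in\mathcal H$, and include its test in the union bound. Put $z_a=h_i(a,w)-h(a,w)$.

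By Cauchy–Schwarz, $X_i^2\le\sum_{a\in S_i}z_a^2/(16K)$. The conditional mean of $X_i-2X_i^2$ is therefore at least $q_0\sum_az_a^2/(8K)$. By (10), $\mathbb E_{I,W}\sum_az_a^2\le8K\varepsilon$.

An action counted by $\Phi_\lambda$ has excess at least $-1/\lambda$, or else has $z_a\ge1/(2\lambda)$. Hence
$$
\mathbb E_{I,W}[\Phi_\lambda]\le\mu[-1/\lambda,\infty)+32K\lambda^2\varepsilon
$$
for every $\lambda>0$. Steps 1 to 3 of Appendix B.2 finish the proof. ∎

## C Proofs for Section 5

Write $x=x_\mu$ and $d=\lfloor\log N/\log T\rfloor$, so that $\log N/(2\log T)\le d\le\log N$. Call a real number $k\le K-1$ *admissible* if $kT\ge2560K^2d$. For such $k$, set
$$
\beta=\frac k{K-1},\qquad g_0=(K-1)\sqrt{\frac d{160kT}}.
$$
Then $g_0\le1/8$ and $\beta g_0=\sqrt{kd/(160T)}$.

### C.1 A Family of Hard Instances

**Lemma 4.** Let $k$ be admissible, let $g\in[g_0,1/8]$, and let $J=\lceil g/g_0\rceil$. Let $\psi$ be a measurable function on $[0,1)$ with $-g\le\psi(s)\le x(ks)$, and let $\bar\psi$ be its mean. Put $\sigma=-\bar\psi$ if $J=1$, and $\sigma=g-\bar\psi$ if $J\ge2$. If
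$$
\frac{5\bar n\beta\sigma^2}{dJ}\le\frac1{16},\tag{13}
$$
then $\mathfrak R_n(\mu)\ge\sqrt{kTd}/1700$. If $J=1$ and $\psi\equiv0$, the same bound holds for $\mathfrak R_{\rm known}(\mu)$.

*Proof.* **Step 1: The rewards.** A context has three independent parts: a cell, a label $\zeta$ uniform on $\{1,\dots,M\}$, and a variable $V$ uniform on $[0,1)$. Such a triple can be encoded as a uniform point of $[0,1]$.

There are $d$ blocks of $J$ cells each, and each of these cells has probability $\beta/(dJ)$. One further *idle* cell has probability $1-\beta$. In the idle cell, action 1 has mean $1/2$ and the others have mean 0.

In the other cells, certain actions are *candidates*. If $J=1$, all actions are candidates. If $J\ge2$, the first $K-1$ actions are candidates, and action $K$ has mean $1/2$.

In each block $i$, a parameter $\theta_i$ selects one cell and one candidate. This *hidden pair* has mean $1/2+g$. All other pairs of a cell and a candidate have mean $1/2-g$. Rewards are Bernoulli.

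Let $P$ be the number of possible values of $\theta_i$. Then $P\ge\max\{2,J(K-1)\}$. Admissibility gives $T\ge2560K$, and $J\le2g/g_0\le1/(4g_0)$. So $P\le JK\le\sqrt{40kT}\le T$. The reward class thus has $P^d\le N$ members.

**Step 2: The causal bounds.** Let $u=1/2+g$ if $J=1$, and $u=1/2$ otherwise. Fix shifts $s_{\zeta,a}\in[0,1)$. On candidate pairs that are not hidden, set
$$
h=u+\psi\bigl((V+s_{\zeta,a})\bmod1\bigr).
$$
Elsewhere set $h=f^*$. Then $f^*\le h\le3/4$. In each record, draw $S$ independently of the context with $\mathbb P(a\in S)=q_0$. Given $W$ and $S$, let the scores be independent Bernoulli variables with means $h(a,W)$.

Outside the idle cell we have $v\ge u$. If $J\ge2$ and action $K$ is not optimal, its excess is $-g\le\psi$. So in every non-idle cell, the excess of each non-optimal action is stochastically at most $\psi(V)\le x(kV)$. In the idle cell the excesses are $-1/2$. For $y>-1/2$, the profile $\mu'$ therefore satisfies
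$$
\mu'[y,\infty)\le k\,\mathbb P\bigl(x(kV)\ge y\bigr)\le\mu[y,\infty).
$$
For $y\le-1/2$ we have $\mu[y,\infty)=K-1$. Hence every choice of $\theta$ and of the shifts gives an instance in $\mathfrak M(\mathcal F,\mu)$.

**Step 3: Averaging over the shifts.** Draw the shifts independently and uniformly. Except with probability $n^2/M$, the $n$ records have distinct labels. Given such contexts, the scores are independent Bernoulli variables, with mean $u+\bar\psi$ on every non-hidden candidate pair. The online rewards do not depend on the shifts.

Replacing $h$ by $u+\bar\psi$ on these pairs thus changes the average regret by at most $Tn^2/M$. Since $M$ is arbitrary, it suffices to prove the bound after this replacement. The mean score of a hidden pair now exceeds that of the other candidate pairs by exactly $\sigma$.

**Step 4: The hidden pair is not found.** Draw $\theta$ uniformly. The expected number of online visits to a given non-idle cell is
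$$
\tau=\frac{\beta T}{dJ}\ge\frac{4\beta g_0T}d=4\sqrt{\frac{kT}{160d}}\ge32 .
$$
Let $Q=\lfloor\tau/2\rfloor$. Fix a block $i$ and the parameters of the other blocks. Stop the history at the $Q$-th play of a candidate in block $i$, or at round $T$ if there is no such play. Let $N_\vartheta$ be the number of plays of the pair $\vartheta$ in the stopped history, so that $\sum_\vartheta N_\vartheta\le Q$.

Let $\mathbb P_\vartheta$ be the law of the log and the stopped history when $\theta_i=\vartheta$. Let $\mathbb P_0$ be the law when block $i$ has no hidden pair. For $z\in[3/8,5/8]$,
$$
\mathrm{KL}\bigl(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(z)\bigr)\le\frac{(y-z)^2}{z(1-z)}\le5(y-z)^2 .
$$
In expectation, the log contains $\bar n\beta/(dJ)$ scores of the pair $\vartheta$. The chain rule and (13) give
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\vartheta)\le\frac1{16}+20g^2\,\mathbb E_0[N_\vartheta].
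$$
Since $g\le Jg_0$ and $P\ge J(K-1)$, the average of the right side over $\vartheta$ is at most
$$
\frac1{16}+\frac{10g^2\tau}{J(K-1)}\le\frac1{16}+\frac{10g_0^2\beta T}{d(K-1)}=\frac18 .
$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. At most one pair can have $N_\vartheta>Q/2$, and $P\ge2$. Consequently
$$
\frac1P\sum_\vartheta\mathbb P_\vartheta(N_\vartheta\le Q/2)\ge1-\frac12-\frac14=\frac14 .
$$

**Step 5: The regret.** By Chebyshev's inequality, the hidden cell is visited at least $Q$ times in the $T$ rounds, except with probability $4/\tau\le1/8$. So with probability at least $1/8$, this happens and $N_{\theta_i}\le Q/2$.

On that event there are two possibilities. If candidates are played at least $Q$ times in the block, at least $Q/2$ of these plays miss the hidden pair. Otherwise the hidden pair is played at most $Q/2$ times in total, so it is missed on at least $Q/2$ visits to its cell. Each such round costs at least $g$.

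The expected regret in the block is thus at least $gQ/16\ge g\tau/64$. Summing over blocks, the expected regret is at least
$$
\frac{\beta Tg}{64J}\ge\frac{\beta Tg_0}{128}\ge\frac{\sqrt{kTd}}{1700}.
$$
If $J=1$ and $\psi\equiv0$, the function $h$ does not depend on $\theta$ or on the shifts, so revealing it changes nothing. ∎

### C.2 Proof of Theorem 3

**Upper bounds.** An instance in $\mathfrak M(\mathcal F,\mu)$ has $\kappa_{\mu'}\le\kappa_\mu$ and $r_{\mu'}\le r_\mu$. Also $L\le2\log N$, and $n\le2^N$ gives $\varepsilon\le6\log N/\bar n$. Apply Theorem 2 for $\mathfrak R_n$, and Theorem 1 with Jensen's inequality for $\mathfrak R_{\rm known}$.

**Lower bound for known bounds.** Take $k=r_\mu$. If $k$ is admissible, apply Lemma 4 with $g=g_0$ and $\psi\equiv0$. Otherwise $\sqrt{kTd}\le51K\log N$, and the claimed lower bound is nonpositive for a large enough $C$.

**Lower bound for a finite log.** Define
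$$
B=\frac d{64}\Bigl(\frac T{\bar n}+\sqrt{\frac{KT}{\bar n}}\Bigr),\qquad \rho'=\inf_{\lambda\ge0}\Bigl\{\sqrt{\kappa_\mu(\lambda)Td}+\lambda B\Bigr\},\qquad k=\frac{\rho'^2}{8Td}.
$$
Then $\rho'\ge\rho_n(\mu)/(128\log T)$. Taking $\lambda=0$ shows that $k\le(K-1)/8$. If $k$ is not admissible, then $\rho'\le144K\log N$, and the claim is again trivial. Otherwise it suffices to find $g$ and $\psi$ that satisfy the conditions of Lemma 4.

Let $\Delta_0=B/\sqrt{kTd}$. For $\lambda\le1/\Delta_0$, the definition of $\rho'$ gives $\sqrt{\kappa_\mu(\lambda)}\ge(\sqrt8-1)\sqrt k$. Hence
$$
\kappa_\mu(\lambda)\ge2k\qquad\text{for }0\le\lambda\le1/\Delta_0.\tag{14}
$$
Put $\Delta=-x(k)$ and $g=\max\{g_0,\Delta\}$. Then $x(ks)\ge-\Delta\ge-g$ for $s\in[0,1)$. Moreover, $J\ge2$ exactly when $g=\Delta>g_0$.

*Case 1: $\Delta\le0$.* Here $J=1$. Take $\psi\equiv0$, so that $\sigma=0$.

*Case 2: $\Delta\ge\Delta_0$.* By (6) and (14), $\int_0^1x(ks)\,ds\ge\Delta$. Consider
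$$
\psi(s)=-\Delta+z\,\bigl(x(ks)+\Delta\bigr),\qquad z\in[0,1].
$$
Every such function lies between $-g$ and $x(ks)$, and its mean can take any value in $[-\Delta,\Delta]$. Choose $\bar\psi=0$ if $J=1$, and $\bar\psi=\Delta$ if $J\ge2$. Again $\sigma=0$.

*Case 3: $0<\Delta<\Delta_0$.* Take $\psi\equiv-\Delta$. If $J=1$, then $\sigma=\Delta\le g_0$. If $J\ge2$, then $\sigma=2\Delta$ and $J\ge\Delta/g_0>1$. In both cases $\sigma^2/J\le4\Delta\min\{\Delta,g_0\}$. The left side of (13) is therefore at most
$$
\frac{20\bar n}d\min\{\beta\Delta_0^2,\ \beta g_0\Delta_0\}=\frac{20\bar n}d\min\Bigl\{\frac{B^2}{(K-1)Td},\ \frac B{\sqrt{160}\,T}\Bigr\}.
$$
If $T\ge K\bar n$, then $B\le dT/(32\bar n)$, and this is at most $20/(32\sqrt{160})<1/16$. If $T<K\bar n$, then $B^2\le d^2KT/(1024\bar n)$, and it is at most $20/512<1/16$.

In every case Lemma 4 gives $\mathfrak R_n(\mu)\ge\rho'/(1700\sqrt8)$, which proves the lower bound in (5).

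**Realization by a causal model.** Let $q_0=1/K$. Take the hidden confounder to be $U=(A_0,Y(1),\dots,Y(K))$, where $A_0$ is uniform and independent of $W$. Given $W=w$ and $A_0$, let the $Y(a)$ be independent Bernoulli variables with means
$$
h(a,w)\quad\text{if }a=A_0,\qquad\frac{Kf^*(a,w)-h(a,w)}{K-1}\quad\text{otherwise}.
$$
These means lie in $[0,1]$, because in Lemma 4 either $h=f^*$ or $3/8\le f^*\le h\le3/4$.

Let the source agent play $A=A_0$, and let the reward be $Y=Y(A)$. The interventional mean is then $f^*$, and the observational mean is $h\ge f^*$. The log $(W,A,Y)$ has exactly the law used in Lemma 4, with $S=\{A\}$ and $Z=Y$. ∎
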